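\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb}
\usepackage[british]{babel}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\Proof}{\noindent\emph{Proof.} }
\newcommand{\QED}{\hfill\textsc{qed}\par\vspace{2ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\title{\bf On stationary random fields with\\ unified skew-normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many attempts have been made to construct a skewed analogue of the stationary Gaussian random field with finite-dimensional distributions in the unified, or closed, skew-normal family. We determine what such constructions can achieve, with no restriction on the number of latent variables. A stationary field on $\R^q$ with continuous covariance function has unified skew-normal distributions if and only if it is the sum of a stationary Gaussian field and an independent unified skew-normal random constant. In particular, if it is ergodic, it is Gaussian. When a nugget effect is allowed, the field is the sum of a Gaussian field, a random constant and an uncorrelated noise. The conclusion fails for limits of unified skew-normal distributions, among which we exhibit a skewed, continuous and ergodic process.
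\end{abstract}

\section{Unified skew-normal random fields}
\subsection{Earlier constructions and an open problem}

The unified skew-normal (SUN) distribution of Arellano-Valle and Azzalini (2006) is obtained from a normal vector by conditioning $m$ latent components to exceed given thresholds. It is essentially equivalent to the closed skew-normal distribution of Gonz\'alez-Far\'{\i}as et al.\ (2004). The family is closed under marginalization, conditioning and linear transformations. Its moments and its log-concavity have been examined by Arellano-Valle and Azzalini (2022), who list spatial statistics among its domains of application. Since the closure properties are those on which kriging rests, it is natural to look for a stationary random field all of whose finite-dimensional distributions are SUN.

This search has a long history. Kim and Mallick (2004) employed the skew-normal distribution, where $m=1$. Minozzo and Ferracuti (2012) showed that several proposals of this sort do not define a process, because their distributions are not consistent under marginalization. One can always add a single half-normal variable to a Gaussian field, but the result is not ergodic, and its skewness cannot be estimated from one realization (Genton and Zhang, 2012). Zhang and El-Shaarawi (2010) add instead the absolute value of a second Gaussian field, at the price of joint distributions which are mixtures.

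Formulations with one latent variable per site have been put forward by Allard and Naveau (2007), Zareifard and Khaledi (2013), Rimstad and Omre (2014) and Wang and Genton (2024), among others. Rimstad and Omre note that the marginal distributions of their model depend on the whole sampling grid. The consistency of various proposals is discussed by Mahmoudian (2018) and Taghipour et al.\ (2025). Without stationarity, valid processes are available; see Beranger et al.\ (2017).

To our knowledge, the existing negative results concern either the case $m=1$ or particular parameterizations. They leave open whether a more ingenious construction could succeed. The obstacle is that the parameters attached to different sets of sites need not be related in any simple way, since a SUN distribution does not determine its parameters (Wang et al., 2023). It does not even determine which latent variables are present. For instance, let $X_1,X_2,X_3$ be independent standard normal variables, and consider $X_1+X_2$ given $X_1>0$, $X_2>0$. By symmetry, the further condition $X_1-X_2+X_3>0$ leaves this distribution unchanged, although the new latent variable is correlated with both of the others.

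We settle the question for fields on $\R^q$, allowing all parameters, including $m$, to depend arbitrarily on the set of sites. Theorem~\ref{th:main} in Section~\ref{s:cont} shows that the only continuous stationary SUN fields are Gaussian fields plus a random constant. Section~\ref{s:other} deals with a nugget effect, which adds only an independent uncorrelated noise, and with limits of the family, which behave differently.

\subsection{Notation and basic facts}

Let $\gamma$ be the standard normal distribution on a Euclidean space of finite dimension. Given $m\ge0$ linearly independent unit vectors $n_j$ and real numbers $\tau_j$, put
\[
 K=\{x:\ip{n_j}{x}+\tau_j\ge0,\ j=1,\dots,m\},
\]
and denote by $\gamma_K$ the distribution $\gamma$ conditioned on $K$. We call $(Y_1,\dots,Y_d)$ a SUN vector if it is distributed as
\begin{equation}\label{e:rep}
 \bigl(\xi_1+\ip{u_1}{X},\dots,\xi_d+\ip{u_d}{X}\bigr),\qquad X\sim\gamma_K ,
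\end{equation}
and any such expression is a \emph{representation} of it. In the customary notation, the matrices $\Omega$, $\omega\Delta$ and $\Gamma$ have entries $\ip{u_i}{u_j}$, $\ip{u_i}{n_j}$ and $\ip{n_i}{n_j}$. Only $\Gamma$ is required to be non-singular, so the class is slightly wider than usual and is closed under all linear maps.

A \emph{SUN field} is a process $\{Y(s):s\in\R^q\}$ whose finite-dimensional distributions are all SUN. Stationarity is meant in the strict sense.

Three known facts will be used. First, $\gamma_K$ and its linear images are log-concave (Arellano-Valle and Azzalini, 2022). Second, the function
\begin{equation}\label{e:ell}
 \ell(a)=\log\gamma(K-a)=\log\int_K e^{\ip{a}{x}}\,d\gamma(x)-\tfrac12|a|^2
\end{equation}
has Hessian between $-I$ and $0$. Equivalently, every exponential tilt of $\gamma_K$ has variance matrix at most $I$. This is the inequality between $\Omega$ and the variance matrix discussed in the paper just quoted; it follows from Brascamp and Lieb (1976), since $K$ is convex. Third, a univariate log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lov\'asz and Vempala, 2007, Lemma~5.5), while any density bounded by $B$ has variance at least $1/(12B^2)$.

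\section{Continuous stationary fields}\label{s:cont}

The plan is to attach to a scalar SUN variable a sequence of steps, each of which deletes some constraints. Which constraints are deleted depends on the representation, but the size of each step depends only on the distribution. It will follow that two close variables with the same distribution delete exactly the same constraints. This is then applied to the increments of a field.

\subsection{Reduction of a representation}\label{s:red}

Let $V=\xi+\ip{v}{X}$, with $X\sim\gamma_K$, have distribution $F$. Denote by $p$ the point nearest to $v$ in the cone $C=\{x:\ip{n_j}{x}\ge0\text{ for all }j\}$. Quadratic programmes of this type are a standard tool for multivariate normal tails; see Hashorva and H\"usler (2003). With $J=\{j:\ip{n_j}{p}=0\}$, the Kuhn--Tucker conditions give
\begin{equation}\label{e:kkt}
 v':=p-v=\sum_{j\in J}\lambda_jn_j,\qquad\lambda_j\ge0 .
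\end{equation}
Let $K'\supseteq K$ be defined by the constraints in $J$ alone, and put
\[
 V'=-\xi+\ip{v'}{X'},\qquad X'\sim\gamma_{K'},\qquad \kappa'=\gamma(K')/\gamma(K).
\]
Then $\ip{p}{v'}=0$, the set $K'$ is invariant under translations along $p$, and $V'$ is bounded below.

\begin{lemma}\label{l:inv}
The numbers $|p|$ and $\kappa'$ and the distribution of $V'$ depend only on $F$. Moreover, there are constants $A,b>0$, depending only on $F$, such that
\begin{equation}\label{e:tail}
 \pr\{X'+rp\notin K\}\le Ae^{-br^2},\qquad r\ge0 .
\end{equation}
\end{lemma}
\Proof
Call a function of $r$ negligible if it is $O(e^{-br^2})$ as $r\to\infty$, for some $b>0$. The substitution $x=y+rp$ gives
\begin{equation}\label{e:mgf}
 e^{-r^2|p|^2/2}\,\E e^{rV}=\kappa'\bigl\{\E e^{-rV'}-R(r)\bigr\},\qquad
 R(r)=\E\bigl\{e^{-rV'};\,X'+rp\notin K\bigr\}.
\end{equation}
Only constraints with $\ip{n_j}{p}>0$ can fail at $X'+rp$, and $V'$ is bounded below, so $R$ is negligible. Also $\log\E e^{-rV'}=O(r)$, the lower bound being Jensen's inequality. Hence $|p|^2=\lim_r 2r^{-2}\log\E e^{rV}$ is determined by $F$.

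For two representations of $F$, \eqref{e:mgf} now shows that the two functions $\kappa'\E e^{-rV'}$ have a negligible difference. By Lemma~\ref{a:laplace} in the appendix, they coincide. Thus $\kappa'$ and the distribution of $V'$ depend only on $F$, and then so does the function $R$. Finally,
\[
 \pr\{X'+rp\notin K\}\le e^{\theta r^2}R(r)+\pr\{V'>\theta r\}.
\]
The right side depends only on $F$ and $\theta$, and it is negligible for small $\theta>0$.
\QED

The operation can be repeated on $V'$. Starting from $K_0=K$ and $v_1=v$, step $l$ takes $(K_{l-1},v_l)$ and produces $p_l$, $K_l$ and $v_{l+1}=p_l-v_l$. Write $C_l$ for the cone associated with $K_l$, and $P_l$ for the orthogonal projection on the subspace orthogonal to all the $n_j$ retained in $K_l$. Then $p_l=P_lv_l$.

For $l\ge2$, the vector $v_l$ is a non-negative combination of the $n_j$ retained in $K_{l-1}$. By linear independence, $C_{l-1}$ contains a point where all the $\ip{n_j}{\cdot}$ are positive. Therefore
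\begin{equation}\label{e:nonzero}
 v_l\ne0\quad\Longrightarrow\quad p_l\neq0\qquad(l\ge2).
\end{equation}
In this case $\ip{v_l}{p_l}=|p_l|^2>0$, so step $l$ deletes at least one constraint. Hence there is a least $k\ge2$ with $v_{k+1}=0$. A vector $v_l$ vanishes exactly when the corresponding variable is constant. By Lemma~\ref{l:inv}, the integer $k$, the numbers $|p_l|$, and
\begin{equation}\label{e:inv}
 |v|^2=\sum_{l=1}^k|p_l|^2,\qquad \kappa=\gamma(K_k)/\gamma(K)
\end{equation}
depend only on $F$. Since $v=p_1-p_2+p_3-\cdots$, we also have $P_kv=v$.

\subsection{Bounds free of the latent dimension}

Conditioning on $K$ reduces variances. The next statement provides a bound in the opposite direction.

\begin{lemma}\label{l:reverse}
For every vector $z$, we have $|\ip{v}{z}|\le\sqrt{12}\,\kappa\,|v|\,\sd\ip{z}{X}$.
\end{lemma}
\Proof
Since $|\ip vz|\le|v|\,|P_kz|$, we may assume $P_kz\neq0$. Under $\gamma_{K_k}$, the component $P_kx$ is standard normal on its subspace and independent of $x-P_kx$. So $\ip zx$ is log-concave with variance at least $|P_kz|^2$, and its density is at most $1/|P_kz|$. As $\gamma_K\le\kappa\gamma_{K_k}$, the density of $\ip zX$ is at most $\kappa/|P_kz|$. Hence $|P_kz|\le\sqrt{12}\,\kappa\sd\ip zX$.
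\QED

Let $\ell_l$ be the function \eqref{e:ell} for the set $K_l$.

\begin{lemma}\label{l:cone}
There are $\rho>0$ and a function $\varepsilon(r)\to0$ as $r\to\infty$, both depending only on $F$, such that for $l=1,\dots,k$
\begin{equation}\label{e:cone}
 0\le\ell_l(a+rp_l)-\ell_{l-1}(a+rp_l)\le\varepsilon(r)\qquad\text{whenever }|a|\le\rho r .
\end{equation}
\end{lemma}
\Proof
Let $\pr_a$ be the tilt of $\gamma_{K_l}$ by $e^{\ip ax}$, and let $B=\{x:x+rp_l\notin K_{l-1}\}$. Since $K_{l-1}-rp_l\subseteq K_l=K_l-rp_l$, the difference in \eqref{e:cone} is $-\log\{1-\pr_a(B)\}$. The cumulant generating function $\Lambda$ of $\gamma_{K_l}$ has Hessian at most $I$, so $\Lambda(2a)-2\Lambda(a)\le|a|^2$. The Cauchy--Schwarz inequality and \eqref{e:tail}, applied at step $l$, give
\[
 \pr_a(B)\le\pr_0(B)^{1/2}e^{|a|^2/2}\le A^{1/2}e^{(|a|^2-br^2)/2}.
\]
Choose $A,b$ valid for all $k$ steps and take $\rho^2=b/2$. For small $r$ we allow $\varepsilon(r)=\infty$.
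\QED

\begin{proposition}\label{p:rigid}
For each scalar SUN distribution $F$ there is $\delta>0$ with the following property. Suppose that $V=\xi+\ip vX$ and $\tilde V=\tilde\xi+\ip{\tilde v}{X}$ both have distribution $F$, and that $\sd(V-\tilde V)\le\delta$. Then their reductions satisfy $K_l=\tilde K_l$ for all $l$.
\end{proposition}
\Proof
Apply Lemma~\ref{l:reverse} to both variables with $z=v-\tilde v$. This gives
\[
 |v-\tilde v|^2\le2\sqrt{12}\,\kappa\,|v|\,\delta ,
\]
so $\delta$ can be chosen, depending only on $F$, to ensure $|v-\tilde v|\le\rho/2$.

Suppose that $K_{l-1}=\tilde K_{l-1}$ and $|v_l-\tilde v_l|\le\rho/2$. The projection on a closed convex set and its difference from the identity are both non-expansive. Hence $|p_l-\tilde p_l|$ and $|v_{l+1}-\tilde v_{l+1}|$ are at most $\rho/2$. Use \eqref{e:cone} with $a=2r(\tilde p_l-p_l)$. Since $\ell_l$ is constant along $p_l$ and $\tilde p_l\in C_{l-1}\subseteq C_l$, we obtain
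\[
 \ell_{l-1}\{r(2\tilde p_l-p_l)\}\ge\ell_l(2r\tilde p_l)-\varepsilon(r)\ge\ell_l(0)-\varepsilon(r).
\]
If $2\tilde p_l-p_l$ were outside $C_{l-1}$, the left side would tend to $-\infty$. Therefore $0\le\ip{n_j}{p_l}\le2\ip{n_j}{\tilde p_l}$ for every constraint of $K_{l-1}$. The same holds with the roles exchanged, so the two steps retain the same constraints. The claim follows by induction.
\QED

\subsection{The structure theorem}

For a stationary field with finite variance, continuity of the covariance function $c(h)$ is equivalent to continuity in probability.

\begin{theorem}\label{th:main}
Let $Y$ be a stationary field on $\R^q$ with continuous covariance function. Then $Y$ is a SUN field if and only if it has the same finite-dimensional distributions as
\[
 G(s)+S,\qquad s\in\R^q,
\]
where $G$ is a stationary Gaussian field and $S$ is an independent scalar SUN variable which does not depend on $s$.
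\end{theorem}
\Proof
Sufficiency is immediate from \eqref{e:rep}. For necessity, fix $h\in\R^q$ and let $F$ be the common distribution of the increments $V(s)=Y(s+h)-Y(s)$. Choose an integer $M$ such that $\sd\{V(h/M)-V(0)\}\le\delta$, with $\delta$ as in Proposition~\ref{p:rigid}.

For any $n\ge1$, take a representation of the field at the sites $ih/M$, $0\le i\le nM$, with vectors $u(s)$. By \eqref{e:inv}, their common length $\omega$ depends only on the distribution of $Y(0)$. Reduce each increment available on this grid, starting from $v_1(s)=u(s+h)-u(s)$. Applying Proposition~\ref{p:rigid} to consecutive sites, we find that all these reductions have the same $K_1$ and $K_2$. Hence
\[
 p_2(s)=P_2v_2(s)=-P_2(I-P_1)\{u(s+h)-u(s)\},
\]
with projections that do not depend on $s$. Moreover, \eqref{e:kkt} and $p_2(t)\in C_1$ give
\[
 \ip{p_2(s)}{p_2(t)}=\ip{v_2(s)}{p_2(t)}\ge0 .
\]
The length $|p_2|$ depends only on $F$, and the sum of the increments telescopes, so
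\begin{equation}\label{e:telescope}
 n|p_2|^2\le\Bigl|\sum_{i=0}^{n-1}p_2(ih)\Bigr|^2\le|u(nh)-u(0)|^2\le4\omega^2 .
\end{equation}
Since $n$ is arbitrary, $|p_2|=0$. By \eqref{e:nonzero}, every representation of $F$ has $v_2=0$, that is, $v\in C$. The same argument for $-Y$ gives $-v\in C$. Thus, in every representation of the field at any finite set $T$ of sites,
\begin{equation}\label{e:orth}
 \ip{u(s)-u(t)}{n_j}=0\qquad\text{for all }s,t\in T\text{ and all }j .
\end{equation}

By \eqref{e:orth}, the vectors $u(s)$ have a common projection $e$ on the span of the $n_j$. The component of $X$ orthogonal to this span is normal and independent of the remaining component. So on $T$ the field is a normal vector plus the independent variable $S_T=\ip eX-\E\ip eX$.

It remains to check that the distribution of $S_T$ does not depend on $T$. For every $T$, the distribution of $Y(0)$ is that of $S_T$ convolved with a normal distribution, of variance $\sigma_T^2$ say. If $\sigma_T^2>\sigma_{T'}^2$, division of characteristic functions shows that $S_{T'}$ has a non-degenerate normal convolution factor. This is excluded by Lemma~\ref{a:factor}. So all the $S_T$ are distributed as a single variable $S$. The normal vectors then have constant mean and covariances $c(s-t)-\var S$, and they define $G$.
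\QED

\begin{corollary}\label{c:ergodic}
A stationary SUN field with continuous covariance function is Gaussian if it is ergodic, or if $c(h)\to0$ as $|h|\to\infty$.
\end{corollary}
\Proof
Under either assumption, the variance of the average over a large cube tends to zero. By Theorem~\ref{th:main}, it is at least $\var S$.
\QED

Consider therefore any translation-invariant rule which assigns non-normal SUN distributions to finite sets of sites, with covariances that are continuous and vanish at infinity. Such a rule necessarily violates Kolmogorov's consistency conditions, and no enlargement of the latent vector can repair it.

The derivation of \eqref{e:orth} involves one line and one scalar component at a time. It therefore applies also to vector-valued fields and, on replacing lines by great circles, to isotropic fields on a sphere.

\section{Other results}\label{s:other}
\subsection{Fields with a nugget effect}

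Geostatistical models often allow the covariance function to jump at the origin. New SUN fields then appear, since independent and identically distributed SUN errors can be added at all sites. One might hope that such errors could conceal a continuous signal with non-normal increments, which need not itself be a SUN field. This cannot happen.

\begin{theorem}\label{th:nugget}
Let $Y$ be a stationary SUN field on $\R^q$ whose covariance function coincides, for $h\ne0$, with a function $c_0$ continuous on $\R^q$. Then $Y$ has the same finite-dimensional distributions as
\[
 G(s)+S+W(s),\qquad s\in\R^q,
\]
with three independent terms. Here $G$ is a stationary Gaussian field with continuous covariance function, $S$ is a log-concave variable, and $W$ is a stationary field with uncorrelated values.
\end{theorem}
\Proof
Assume that $Y$ has mean zero. We repeat the preceding argument after removing the noise by weak limits.

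\medskip\noindent\emph{Step 1: signal and noise.}
Fix distinct non-zero points $\eta_i\in\Q^q$ tending to $0$. The averages $n^{-1}\sum_{i\le n}Y(s+\eta_i)$ form a Cauchy sequence in $L^2$. Their limit $Z(s)$ has covariance $c_0(s-t)$ with both $Y(t)$ and $Z(t)$, and it is the weak limit of $Y(s+\eta_i)$. So $W=Y-Z$ has uncorrelated values. The pair $(Z,W)$ is stationary, and its finite-dimensional distributions are log-concave, as limits of log-concave distributions.

Let $A$ and $B$ be finite linear combinations of values of $Z$ and of $W$, respectively, and let $A_i,B_i$ be their shifts by $\eta_i$. Then $A_i\to A$ in $L^2$ and $B_i\to0$ weakly. For bounded Lipschitz $f,g$, Lemma~\ref{a:weak} gives
\[
 \cov\{f(A),g(B)\}=\cov\{f(A_i),g(B_i)\}\to0 .
\]
Hence $Z$ and $W$ are independent, and it remains to decompose $Z$.

\medskip\noindent\emph{Step 2: a common space.}
Take representations of $Y$ on finite sets increasing to $\Q^q$, with vectors $u(x)$. For each $h,x\in\Q^q$, reduce the increment $Y(x+h)-Y(x)$, obtaining $v_l(x)$, $p_l(x)$ and $K_l(x)$. The lag $h$ is omitted from the notation, and $k,\rho,\varepsilon,\kappa$ depend only on it. Put $X(a)=\ip{a}{X-\E X}$, and modify \eqref{e:ell} by an affine term, setting
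\[
 \ell_l(a;x)=\log\frac{\gamma(K_l(x)-a)}{\gamma(K)}-\ip{a}{\E X},\qquad
 \Lambda_l(a;x)=\ell_l(a;x)+\tfrac12|a|^2 .
\]
Thus $\Lambda_0(a)=\log\E e^{X(a)}$, and $0\le\ell_l(0;x)\le\log\kappa$. The gradient of $\ell_l$ at $0$ is the difference between the means of $\gamma_{K_l}$ and $\gamma_K$. Its length is at most $\kappa^{1/2}$, by the Cauchy--Schwarz inequality, since $\gamma_K\le\kappa\gamma_{K_l}$ and $\gamma_{K_l}$ has variance matrix at most $I$.

Say that $f$ is \emph{affine along $p$} if $f(a+tp)=f(a)+\alpha t$ for all $a,t$ and some constant $\alpha$. For a constant $\beta$ depending only on $h$, the following properties hold.
\begin{enumerate}
\item[(i)] $\ell_l$ is concave, $\Lambda_l$ is convex, and $-\beta|a|\le\Lambda_l(a;x)-\Lambda_l(0;x)\le\beta|a|+|a|^2/2$.
\item[(ii)] $\ell_l(\cdot\,;x)$ is affine along $p_l(x)$, and \eqref{e:cone} holds.
\item[(iii)] $\Lambda_j(-rv_{l+1}(x);x)\le\Lambda_j(0;x)+\beta r$ for $r\ge0$ and $j=l-1,l$.
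\item[(iv)] $|\ip{v_1(x)}{z}|\le\beta\sd X(z)$ and $\sd X(z)\le|z|$ for all $z$.
\end{enumerate}
Only (iii) needs comment. By Lemma~\ref{l:inv}, the distance between the infimum of $\ip{v_{l+1}}{\cdot}$ on $K_l$ and its mean under $\gamma_{K_l}$ depends only on $h$. Combine this with the bound on the difference of means and with $K_{l-1}\subseteq K_l$.

There are countably many vectors, each of fixed length, and the functions are Lipschitz on balls, uniformly over the representations. Along a diagonal subsequence, all inner products converge, as do the values of all the functions at rational combinations of the vectors. By completion we obtain a separable Hilbert space $H$, carrying vectors and continuous functions for which we keep the same symbols. Convergence of $\Lambda_0$ yields a centred linear process $\{X(a):a\in H\}$ with log-concave finite-dimensional distributions, such that $X(u(x))$ is a copy of $Y$ on $\Q^q$. Properties (i)--(iv) pass to the limit.

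Passing to a subsequence of $(\eta_i)$, assume that $u$, $v_l$ and $p_l$, evaluated at $x_i=s+\eta_i$, converge weakly for all $s,h\in\Q^q$. Denote the limits by $\bar u(s)$, $\bar v_l(s)$ and $\bar p_l(s)$. Then $X(\bar u(s))$ is a copy of $Z$, and
\[
 \bar v_1(s)=\bar u(s+h)-\bar u(s),\qquad \bar v_l=\bar p_l-\bar v_{l+1},\qquad \bar v_{k+1}=0,\qquad|\bar u(s)|\le\omega .
\]
By (iv), $|\bar v_1(s)-\bar v_1(t)|^2\le2\beta\sd X(\bar v_1(s)-\bar v_1(t))$, so $\bar v_1$ is uniformly continuous.

\medskip\noindent\emph{Step 3: reduction of the signal.}
We claim that there are functions $\psi_l(\cdot\,;s)$ such that, for all $a\in H$ and all weakly null sequences $(b_i)$,
\begin{equation}\label{e:split}
 \ell_l(a+b_i;x_i)-\ell_l(b_i;x_i)\to\psi_l(a;s).
\end{equation}
The variables $e^{X(b_i)}$ are bounded in $L^4$ and have mean at least $1$. Lemma~\ref{a:weak} and truncation give $\cov\{e^{X(a)},e^{X(b_i)}\}\to0$. This proves the case $l=0$, with $\psi_0=\ell_0$.

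For $l\ge1$ and large $r$, (ii) shows that the left side of \eqref{e:split} is within $\varepsilon(r)$ of
\[
 \ell_{l-1}(a+b_i+rp_l(x_i);x_i)-\ell_{l-1}(b_i+rp_l(x_i);x_i).
\]
By induction, this tends to $\psi_{l-1}(a+r\bar p_l;s)-\psi_{l-1}(r\bar p_l;s)$. Letting $r\to\infty$ proves the claim. The choice $b_i=0$ also gives
\begin{equation}\label{e:cone2}
 |\psi_{l-1}(a+r\bar p_l;s)-\psi_{l-1}(r\bar p_l;s)-\psi_l(a;s)|\le\varepsilon(r),\qquad|a|\le\rho r .
\end{equation}
By (i), $\psi_l$ is concave and bounded on balls, hence continuous, and $\psi_l+|\cdot|^2/2$ is convex. From \eqref{e:cone2} we get $\psi_l(a+t\bar p_l)=\psi_l(a)+\psi_l(t\bar p_l)$, so $\psi_l$ is affine along $\bar p_l$.

In the notation of Lemma~\ref{a:cones}, at each site $s$ we have
\begin{equation}\label{e:member}
 \bar p_l\in\mathcal C(\psi_{l-1}),\qquad\pm\bar p_l\in\mathcal C(\psi_l),\qquad
 \bar v_{l+1}\in\mathcal D(\psi_{l-1})\cap\mathcal D(\psi_l).
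\end{equation}
The first relation follows from \eqref{e:cone2} with $a=\bar p_l$, and the second from affinity. For the third, put $b_i=-r\{v_{l+1}(x_i)-\bar v_{l+1}\}$. For $j=l-1,l$, \eqref{e:split}, (i) and (iii) give
\[
 \psi_j(-r\bar v_{l+1})+\tfrac12r^2|\bar v_{l+1}|^2
 =\lim_i\{\Lambda_j(-rv_{l+1}(x_i);x_i)-\Lambda_j(b_i;x_i)\}\le O(r).
\]
In particular, Lemma~\ref{a:cones} shows that $\ip{\bar p_l(s)}{\bar v_{l+1}(s)}=0$.

\medskip\noindent\emph{Step 4: the functions $\psi_l$ do not depend on $s$.}
Suppose that this holds for $\psi_{l-1}$ and that $\bar v_l$ is uniformly continuous. By \eqref{e:member} and Lemma~\ref{a:cones}, $\ip{\bar p_l(s)}{\bar v_{l+1}(t)}\ge0$, with equality when $s=t$. Therefore
\[
 |\bar p_l(s)-\bar p_l(t)|^2+|\bar v_{l+1}(s)-\bar v_{l+1}(t)|^2\le|\bar v_l(s)-\bar v_l(t)|^2,
\]
and $\bar p_l$, $\bar v_{l+1}$ are uniformly continuous.

Take $s,t$ so close that $p=\bar p_l(s)$ and $\tilde p=\bar p_l(t)$ are within $\rho/2$, and write $\psi,\tilde\psi$ for the corresponding functions $\psi_l$. Apply \eqref{e:cone2} at $s$ to the arguments $a+r(\tilde p-p)$ and $r(\tilde p-p)$, and subtract. Since $\psi$ is affine along $p$, this gives the first of the relations
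\[
 \tilde\psi(a)=\lim_r\{\psi(a+r\tilde p)-\psi(r\tilde p)\},\qquad
 \psi(a)=\lim_r\{\tilde\psi(a+rp)-\tilde\psi(rp)\},
\]
and the second follows by symmetry. As $\tilde\psi$ is affine along $\tilde p$, the second relation shows that $\psi$ is too. The first then reads $\tilde\psi=\psi$. Any two rational sites are joined by a chain of such short steps, which completes the induction.

\medskip\noindent\emph{Step 5: conclusion.}
Now \eqref{e:member} and Lemma~\ref{a:cones} give, for all $s,t$,
\[
 \ip{\bar p_l(t)}{\bar v_{l+1}(s)}=0\quad(l\ge1),\qquad
 \ip{\bar p_l(t)}{\bar p_l(s)}=\ip{\bar p_l(t)}{\bar v_l(s)}\ge0\quad(l\ge2).
\]
With sums over $s=0,h,\dots,(n-1)h$, the first relation yields $|\sum\bar v_l|^2=|\sum\bar p_l|^2+|\sum\bar v_{l+1}|^2$. Hence $|\sum\bar p_l|\le|\sum\bar v_1|\le2\omega$. The second then yields $\sum|\bar p_l|^2\le4\omega^2$ for $l\ge2$. Since $\bar v_2=\bar p_2-\bar p_3+\cdots$, it follows that $\bar v_2(nh)\to0$.

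However, $|\bar v_2(s)|^2=|\bar v_1(s)|^2-|\bar p_1(s)|^2$ does not depend on $s$. Indeed, $\ip{v_1(x)}{v_1(y)}$ depends only on $x-y$, by \eqref{e:inv} and polarization, and
\[
 |\bar v_1(s)|^2=\lim_i\lim_j\ip{v_1(s+\eta_i)}{v_1(s+\eta_j)}.
\]
Also, Lemma~\ref{a:cones} gives $|\bar p_1(s)|^2=\lim_r2r^{-2}\log\E e^{r\{Z(h)-Z(0)\}}$. We conclude that $\bar v_2=0$ and $\bar v_1=\bar p_1$.

The function
\[
 g(r)=\ell_0(r\bar v_1(s))=\log\E e^{r\{Z(h)-Z(0)\}}-\tfrac12r^2|\bar v_1(s)|^2
\]
is concave, analytic and independent of $s$, with $g(0)=g'(0)=0$. By \eqref{e:cone2}, its slope at $+\infty$ is $\alpha=\psi_1(\bar p_1(s))$. Since $n\alpha=\psi_1(\sum\bar p_1)$ is bounded in $n$, we have $\alpha=0$. So $g$ vanishes for $r\ge0$, and hence everywhere. By \eqref{e:recession}, $\ell_0$ is invariant under translations along $\bar v_1(s)$.

As $h$ was arbitrary, $\ell_0$ is invariant under the closed span $H_0$ of the vectors $\bar u(s)-\bar u(t)$. Let $e$ be the component of $\bar u(0)$ orthogonal to $H_0$. Then
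\[
 \Lambda_0(a+te)=\tfrac12|a|^2+\Lambda_0(te),\qquad a\in H_0,\ t\in\R .
\]
Thus $G(s)=X(\bar u(s)-e)$ is Gaussian and independent of the log-concave variable $S=X(e)$. Its covariance function is $c_0-\var S$. The decomposition $Z=G+S$ extends from $\Q^q$ to $\R^q$ by continuity in mean square.
\QED

If also $c_0(h)\to0$ at infinity, $S$ is constant. The whole signal is then Gaussian, and any skewness belongs to the noise.

\subsection{An ergodic process on the boundary of the family}

The next example shows that Corollary~\ref{c:ergodic} cannot be derived solely from properties which are preserved under limits, such as log-concavity or inequalities between moments.

\begin{proposition}
Let $B$ consist of three independent centred stationary Gaussian processes on $\R$ with covariance $e^{-|h|}$. The process $|B(s)|$ is stationary, continuous, ergodic and skewed. Its distribution at any $n$ distinct sites is a limit, in total variation, of SUN distributions with $m=5n-1$.
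\end{proposition}
\Proof
Stationarity, continuity and ergodicity are inherited from $B$, and the marginal distribution is $\chi_3$. For $s_1<\dots<s_n$, put $\rho_i=e^{s_i-s_{i+1}}$, and let $\phi_i$ be the centred normal density with variance $1-\rho_i^2$. The process is Markov, by rotational invariance. Its transition density from $x$ to $y>0$ is
\[
 \frac{y}{\rho_ix}\{\phi_i(y-\rho_ix)-\phi_i(y+\rho_ix)\}
 \ \propto\ \frac yx\int_{|y-\rho_ix|}^{y+\rho_ix}r\,\phi_i(r)\,dr .
\]
The joint density is therefore proportional to
\[
 x_1x_ne^{-x_1^2/2}\prod_{i=1}^{n-1}\int_{|x_{i+1}-\rho_ix_i|}^{x_{i+1}+\rho_ix_i}r_i\,\phi_i(r_i)\,dr_i .
\]
Write each of the $n+1$ linear factors $x_1,x_n,r_i$ as an integral of $1$ from zero to that value. The density becomes a marginal of a density proportional to $e^{-Q(z)}\prod_jI\{L_j(z)\ge0\}$. Here $Q$ is a non-negative quadratic form, and there are $3(n-1)+2(n+1)=5n-1$ linear forms $L_j$.

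For $0<\epsilon\le1$, the function $e^{-Q(z)-\epsilon|z|^2}\prod_j\Phi\{L_j(z)/\epsilon\}$ is proportional to a SUN density with $m=5n-1$, where $\Phi$ is the standard normal distribution function. It is dominated by $\exp[-Q(z)-\frac12\sum_j\min\{L_j(z),0\}^2]$. This exponent is homogeneous of degree two and vanishes only at the origin, so the bound is integrable. Let $\epsilon\to0$ and use dominated convergence.
\QED

Two settings lie outside our results. On a fixed lattice, finite moving averages of independent SUN variables are stationary ergodic SUN fields, and we have not classified the lattice case. Nor have we treated singular $\Gamma$, which would allow two-sided truncation and for which \eqref{e:nonzero} may fail.

\appendix
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

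\subsection{On Laplace transforms with rapid decay}

The following fact is classical.

\begin{lemma}\label{a:laplace}
Let $\nu$ be a finite signed measure on a half-line $[x_0,\infty)$. If $f(r)=\int e^{-rx}d\nu(x)$ decays faster than every exponential as $r\to\infty$, then $\nu=0$.
\end{lemma}
\Proof
After a shift, $x_0=0$, and $f$ is analytic and bounded by $\|\nu\|$ in the right half-plane. For $T>0$, the function $e^{Tz}f(z)$ is of exponential type and is bounded on the imaginary and positive real axes. By the Phragm\'en--Lindel\"of principle it is bounded in both quadrants. It is therefore bounded by its supremum on the imaginary axis, which is at most $\|\nu\|$. Letting $T\to\infty$ gives $f=0$.
\QED

\subsection{On linear combinations of truncated normal variables}

\begin{lemma}\label{a:factor}
If $X\sim\gamma_K$ and $e$ lies in the span of the $n_j$, then $\ip eX$ has no non-degenerate normal convolution factor.
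\end{lemma}
\Proof
The case $e=0$ is trivial. Otherwise, after relabelling, $e=\sum_{j\le k}c_jn_j$ with all $c_j\ne0$. The variables $\ip{n_j}{X}+\tau_j$, $j\le k$, have a density on the positive orthant which is the restriction of a positive Schwartz function $g$. Integrate by parts once in each coordinate and apply the Riemann--Lebesgue lemma. This gives
\[
 |\E e^{\mathrm{i}r\ip eX}|\sim g(0)\,r^{-k}\prod_{j\le k}|c_j|^{-1},\qquad r\to\infty,
\]
whereas a normal factor would force faster decay.
\QED

\subsection{On weakly null log-concave sequences}

We use the following result of Klartag (2023). If $B$ is a log-concave vector in $\R^n$, $n\ge2$, and $f$ is $L$-Lipschitz, then $\var f(B)\le cL^2\,\|\var B\|\log n$. Here $c$ is a universal constant and $\|\cdot\|$ is the operator norm.

\begin{lemma}\label{a:weak}
Let $B_1,B_2,\dots$ have log-concave finite-dimensional distributions and tend weakly to zero in $L^2$. For every bounded Lipschitz function $g$, the variables $g(B_i)-\E g(B_i)$ tend weakly to zero in $L^2$.
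\end{lemma}
\Proof
Otherwise there are $A\in L^2$ and $\epsilon>0$ with $\cov\{A,g(B_i)\}\ge\epsilon$ along a subsequence. Pass to a further subsequence with $\sum_{i\ne j}|\cov(B_i,B_j)|\le1$. The variance matrices of $(B_1,\dots,B_n)$ then have bounded norm. Klartag's inequality gives $\var\{n^{-1}\sum_{i\le n}g(B_i)\}=O(n^{-1}\log n)$, although this average has covariance at least $\epsilon$ with $A$. This is a contradiction.
\QED

\subsection{On asymptotic directions of concave functions}

Let $f$ be a continuous convex function on a Hilbert space, with $\alpha=\lim_{t\to\infty}f(tz)/t$ finite. Letting $t\to\infty$ in $f\{(1-r/t)a+rz\}\le(1-r/t)f(a)+(r/t)f(tz)$, we obtain
\begin{equation}\label{e:recession}
 f(a+rz)\le f(a)+\alpha r\qquad\text{for all }a\text{ and all }r\ge0 .
\end{equation}

\begin{lemma}\label{a:cones}
Let $\psi$ be continuous and concave, with $\Psi=\psi+|\cdot|^2/2$ convex. With orders referring to $r\to\infty$, put
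\[
 \mathcal C(\psi)=\{p:\psi(rp)\ge-O(r)\},\qquad\mathcal D(\psi)=\{w:\Psi(-rw)\le O(r)\}.
\]
If $p\in\mathcal C(\psi)$ and $w\in\mathcal D(\psi)$, then $\ip pw\ge0$. If also $\ip pw=0$, then $\Psi\{r(p-w)\}=r^2|p|^2/2+O(r)$.
\end{lemma}
\Proof
Concavity gives $\psi(rp)\le O(r)$, and convexity gives $\Psi(-rw)\ge-O(r)$. Apply \eqref{e:recession} to $\Psi$ and to $-\psi$, to get
\begin{align*}
 \Psi(rp-rw)&\le\Psi(rp)+O(r)\le\tfrac12r^2|p|^2+O(r),\\
 \Psi(rp-rw)&\ge\psi(-rw)+\tfrac12r^2|p-w|^2-O(r)\ge\tfrac12r^2|p|^2-r^2\ip pw-O(r).
\end{align*}
Both assertions follow.
\QED

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allard, D. and Naveau, P. (2007). A new spatial skew-normal random field model. \emph{Comm. Statist. Theory Methods} 36, 1821--1834.

Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. \emph{Scand. J. Statist.} 33, 561--574.

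Arellano-Valle, R. B. and Azzalini, A. (2022). Some properties of the unified skew-normal distribution. \emph{Statist. Papers} 63, 461--487. Preprint on arXiv, November 2020.

Beranger, B., Padoan, S. A. and Sisson, S. A. (2017). Models for extremal dependence derived from skew-symmetric families. \emph{Scand. J. Statist.} 44, 21--45.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 366--389.

Genton, M. G. and Zhang, H. (2012). Identifiability problems in some non-Gaussian spatial random fields. \emph{Chilean J. Statist.} 3, 171--179.

Gonz\'alez-Far\'{\i}as, G., Dom\'{\i}nguez-Molina, J. A. and Gupta, A. K. (2004). Additive properties of skew normal random vectors. \emph{J. Statist. Plann. Inference} 126, 521--534.

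Hashorva, E. and H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55, 507--522.

Kim, H.-M. and Mallick, B. K. (2004). A Bayesian prediction using the skew Gaussian distribution. \emph{J. Statist. Plann. Inference} 120, 85--101.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper No.~4.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Mahmoudian, B. (2018). On the existence of some skew-Gaussian random field models. \emph{Statist. Probab. Lett.} 137, 331--335.

Minozzo, M. and Ferracuti, L. (2012). On the existence of some skew-normal stationary processes. \emph{Chilean J. Statist.} 3, 157--170.

Rimstad, K. and Omre, H. (2014). Skew-Gaussian random fields. \emph{Spatial Statistics} 10, 43--62.

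Taghipour, M., Saber, M. M., Khan, M. I., Hamed, M. S. and Yousof, H. M. (2025). Consistency issues in skew random fields: investigating proposed alternatives and identifying persisting problems. \emph{Pak. J. Stat. Oper. Res.} 21, 33--37.

Wang, K., Arellano-Valle, R. B., Azzalini, A. and Genton, M. G. (2023). On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.

Wang, K. and Genton, M. G. (2024). A generalized unified skew-normal process with neural Bayes inference. arXiv:2411.17400.

Zareifard, H. and Khaledi, M. J. (2013). Non-Gaussian modeling of spatial data using scale mixing of a unified skew Gaussian process. \emph{J. Multivariate Anal.} 114, 16--28.

Zhang, H. and El-Shaarawi, A. (2010). On spatial skew-Gaussian processes and applications. \emph{Environmetrics} 21, 33--47.
\par}
\end{document}
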